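# On Learning Truncated Polynomial Exponential Families at the Minimax Rate in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exponential families on $[-1,1]^p$ whose natural statistics are the $k$ monomials of degree at most $l$. The energy has a Hessian of bounded operator norm and a linear part of norm $O(\sqrt p)$. The bounds are arbitrary constants, so the class contains multimodal low-temperature models. We give an estimator, computed by linear algebra, whose Kullback–Leibler error and squared parameter error are $O(k/n)$ once the sample size $n$ exceeds a constant multiple of $k$. This is the minimax rate. It requires no bound on the density ratio, no eigenvalue condition, no isoperimetric inequality and no sampling from the model. We also show that the continuity of the variables is essential. Under a standard cryptographic assumption, the corresponding models on $\{-1,1\}^p$ cannot be learned to constant total variation error in polynomial time once the spectrum of the interaction matrix may have width above one.

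## 1 Introduction

Let $x$ be a random vector in $\mathcal X=[-1,1]^p$ with density

$$f_\theta(x)\propto e^{H(x)},\qquad H(x)=\sum_{\alpha\in\mathcal A}\theta_\alpha x^\alpha. \tag{1}$$

Here $\mathcal A$ is a known set of $k$ nonzero multi-indices of degree at most $l$, and $\theta\in\mathbb R^k$ is unknown. Such families include Gaussians truncated to a box, soft-spin magnets and spin glasses, and continuous Markov random fields (MRFs) with polynomial potentials. Their likelihood contains a $p$-dimensional integral that no known algorithm approximates efficiently in general.

Shah, Shah and Wornell (2023) asked for a method of learning truncated families that is efficient in both time and samples. They were especially interested in global constraints on the parameter, such as a bounded Frobenius or nuclear norm. For these constraints, their estimator has parameter error $\epsilon$ with about

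$$\frac{e^{O(B)}\,k^2\log k}{\lambda_{\min}^2\,\epsilon^2}$$

samples. Here $B$ bounds $|H|$, and $\lambda_{\min}$ is the least eigenvalue of a moment matrix. On the cube, $B$ can be of order $p$ even for a quadratic energy of nuclear norm one, so the bound is exponential in the dimension. They left the relaxation of their assumptions open.

We address a sharp form of their question: *can a polynomial-time estimator achieve the rate $k/n$ of maximum likelihood under a global norm constraint alone?*

### 1.1 Contributions

#### 1.1.1 Continuous variables: the minimax rate at every temperature

Let $\mathcal A$ contain all monomials of degree at most $l$. Suppose that $\|\nabla^2H\|\le r$ on $\mathcal X$ and $\|\nabla H(0)\|_2\le r\sqrt p$. For $n\ge Ck$, our estimator satisfies, with probability $0.99$,

$$D(f_\theta\|f_{\hat\theta})+D(f_{\hat\theta}\|f_\theta)+\|\hat\theta-\theta\|_2^2\le \frac{Ck}{n},\qquad C=(2lr)^{O(l)}.$$

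This is Corollary 1, and Proposition 1 gives a matching lower bound. In particular, $\Theta(p^2/\epsilon^2)$ samples are necessary, and sufficient in polynomial time, to learn quadratic models of bounded spectral norm to total variation error $\epsilon$.

The general result, Theorem 2, covers any set of monomials and needs only a one-sided Hessian bound. The eigenvalue assumption is replaced by an inequality for polynomials that we prove (Theorem 1).

#### 1.1.2 Binary variables: a computational threshold

Ising models are learnable in polynomial time when their spectrum has width below one. Theorem 3 shows that, under the SXDH assumption, they are not learnable at any fixed width above one. This holds even if the learner may output an arbitrary circuit as its energy function.

### 1.2 Comparison with the MLE

For every fixed $\theta$, the maximum likelihood estimator (MLE) satisfies $2n\,D(f_\theta\|f_{\hat\theta})\to\chi^2_k$ in distribution. Our divergence bound is therefore within a dimension-free factor of the asymptotic error of the MLE at every parameter in the class. We do not claim that this factor is one.

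### 1.3 Related Works

**Exponential losses.** The loss of Shah et al. (2023) extends interaction screening (Vuffray et al., 2016). Ryu, Shah and Wornell (2024) relate it to noise-contrastive estimation. The finite sample bounds for these global losses assume a bounded energy.

**Score matching.** Our loss is a node-wise weighted score matching loss (Hyvärinen, 2005, 2007). Weights that vanish on the boundary appear in Liu, Kanamori and Williams (2022) and in Yu, Drton and Shojaie (2022). The latter also cap the weights at empirical quantiles.

Koehler, Heckett and Risteski (2023) bound the inefficiency of score matching by isoperimetric constants, which can be exponentially large for multimodal models. The closest results without such constants concern polynomial families. Pabbaraju et al. (2023) prove an asymptotic variance bound of order $(pb)^{O(l^3)}$ on $\mathbb R^p$ for coefficients bounded by $b$. Smedira et al. (2026) prove polynomial finite sample bounds for structure learning. Neither obtains the rate $k/n$.

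**Ising models.** The minimax rate in total variation is due to Devroye, Mehrabian and Reddad (2020). Efficient learning at low temperature is known under node-wise $\ell_1$ bounds (Klivans and Meka, 2017) and for random couplings (Chandrasekaran and Klivans, 2025). Guarantees under spectral constraints use a functional inequality (Anari et al., 2024; Daskalakis, Kandiros and Yao, 2025).

Risteski and Vuong (2026) show that learning to *sample* is hard above spectral width one. The parameters of their hard instances are easy to learn, whereas Theorem 3 rules out learning the density. Like them, we embed a circuit in an Ising model. We use Curie–Weiss blocks as in Galanis, Kalavasis and Kandiros (2024), and we hide the rank of a matrix in a group as in Boneh et al. (2008).

**Analytic tools.** Glazer and Mikulincer (2022) prove dimension-free variance bounds for polynomials under product measures. Our proof for dependent variables uses the Bochner identity (see Bakry, Gentil and Ledoux, 2014). Lemma 3 adapts the Gaussian change of variables of Ramer (1974). Correcting an estimate with fresh batches is familiar from Gross (2011).

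### 1.4 Useful notations

We write $\|\cdot\|$ for the operator norm, $D$ for Kullback–Leibler divergence, and $e_j$ for the $j$th unit multi-index. For a positive definite matrix $M$, let $\|z\|_M^2=z^\top Mz$. For a polynomial $g=\sum_\beta g_\beta x^\beta$, let $|g|_1=\sum_\beta|g_\beta|$, so that $|g|\le|g|_1$ on $\mathcal X$. For a set $\mathcal B$ of multi-indices, let

$$\mathcal B_j=\{\beta-e_j:\beta\in\mathcal B,\ \beta_j\ge1\}.$$

The letter $C$ denotes a quantity of size $(2lr)^{O(l)}$ that may change from line to line.

### 1.5 Outline

Section 2 sets up the problem and Section 3 defines the estimator. Section 4 states the results and Section 5 discusses them. The longer proofs are in the appendices.

## 2 Problem Formulation

We observe $n$ independent samples from $f=f_\theta$ in (1). Variables that occur in no monomial can be discarded, so we assume that each $\mathcal A_j$ is nonempty. Then $p\le\sum_j|\mathcal A_j|\le lk$.

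### 2.1 Natural parameter

**Assumption 1** (One-sided curvature). For some $r\ge1$, we have $\nabla^2H(x)\succeq-rI$ for all $x\in\mathcal X$.

The assumption limits how narrow a mode can be in the interior of the cube. It allows many modes, separated by energy barriers of order $p$. The estimator does not need to know $r$.

### 2.2 Effective dimension

Let $f_j$ be the marginal density of $x_j$, and put $\rho_j=\max\{1,\sup f_j\}$. Define

$$k_*=\sum_{\alpha\in\mathcal A}\rho^{2\alpha},\qquad k_{\rm loc}=\max_j\sum_{\beta\in\mathcal A_j}\rho^{2\beta}.$$

We have $\min f_j\le1/2$ and $f_j'(s)=f_j(s)\,\mathbb E[\partial_jH\mid x_j=s]$. Integrating $|f_j'|$ gives

$$\rho_j\le1+\mathbb E|\partial_jH|. \tag{2}$$

### 2.3 Examples

1. *Global constraints.* Let $\mathcal P(l,r)$ be the class in which $\mathcal A$ contains all nonzero multi-indices of degree at most $l$, $\sup_{\mathcal X}\|\nabla^2H\|\le r$, and $\|\nabla H(0)\|_2\le r\sqrt p$. It contains $H=x^\top\Theta x/2$ whenever the symmetric matrix $\Theta$ has spectral, Frobenius or nuclear norm at most $r$. At any fixed temperature and for a suitable constant $r$, this includes the mean-field ferromagnet and, with high probability, the soft-spin Sherrington–Kirkpatrick model.

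2. *Node-wise constraints.* Let $\mathcal A$ be arbitrary, with $\sum_{\alpha:\alpha_j\ge1}|\theta_\alpha|\le r$ for every $j$. Then $|\partial_jH|\le lr$, and Gershgorin's theorem gives $\|\nabla^2H\|\le l^2r$.

## 3 Loss function

Let $\Phi_i(x)=(x^\beta)_{\beta\in\mathcal A_i}$. Then $\partial_iH=\langle\eta_i,\Phi_i\rangle$, where $\eta_{i,\alpha-e_i}=\alpha_i\theta_\alpha$. For scales $\tau_i\in(0,1]$, define the weights

$$\varphi_i(x)=\frac{1-x_i^2}{1-x_i^2+\tau_i}.$$

**Definition 1** (Node-wise loss). If $\hat{\mathbb E}_t$ denotes the average over batch $t$, let

$$\mathcal L_{i,t}(\eta)=\hat{\mathbb E}_t\Big[\tfrac12\varphi_i^2\langle\eta,\Phi_i\rangle^2+\partial_i\big(\varphi_i^2\langle\eta,\Phi_i\rangle\big)\Big].$$

Its Hessian is $M_{i,t}=\hat{\mathbb E}_t[\varphi_i^2\Phi_i\Phi_i^\top]$.

**Definition 2** (The estimator). Given $\delta\in(0,1)$, let $L=\log(8/\delta)$ and $T=\lceil\log_2(n/L)\rceil$. Form disjoint batches indexed by $-1,0,1,\dots,T$. The first two have size $\lfloor n/4\rfloor$. Batch $t\ge1$ has size

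$$n_t=\big\lfloor \tfrac n8\,(2^{t-T}+1/T)\big\rfloor.$$

1. Let $\tau_i$ be the empirical $1/(4l)$-quantile of $1-x_i^2$ in batch $-1$.
2. Starting from $\eta_i^{(0)}=0$, for $t=1,\dots,T$ set
$$\eta_i^{(t)}=\eta_i^{(t-1)}-M_{i,0}^{-1}\,\nabla\mathcal L_{i,t}\big(\eta_i^{(t-1)}\big).$$
3. Output $\hat\theta_\alpha=|\alpha|^{-1}\sum_{i:\alpha_i\ge1}\eta^{(T)}_{i,\alpha-e_i}$.

If some $M_{i,0}$ is singular, output zero. For $n\ge k$, the cost is $O(l^2nk^2)$ arithmetic operations.

## 4 Analysis and Main results

### 4.1 A substitute for the eigenvalue assumption

**Theorem 1.** Under Assumption 1, every polynomial $g$ of degree at most $l$ satisfies

$$|g|_1^2\le C\Big(\sum_{\beta:\,g_\beta\ne0}\rho^{2\beta}\Big)\,\mathbb E\,g^2 .$$

The proof is in Appendix A.

**Remark 1.** There is no dimension-free lower bound on the least eigenvalue of the moment matrix. Take $H=\sum_jx_j$, let $m\neq0$ be the common mean of the coordinates, and let $p$ be even. The polynomial

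$$\frac1p\Big(\sum_{j\le p/2}(x_j-m)\Big)^2-\frac1p\Big(\sum_{j>p/2}(x_j-m)\Big)^2$$

has bounded second moment, but its coefficient vector has squared length of order $p$.

### 4.2 Finite Sample Guarantees

**Theorem 2.** Let Assumption 1 hold, and suppose that

$$n\ge C\big(k_*+k_{\rm loc}\log^2(2k_{\rm loc})\big)\log(8/\delta).$$

Then, with probability at least $1-\delta$,

$$\max\big\{D(f_\theta\|f_{\hat\theta}),\ D(f_{\hat\theta}\|f_\theta),\ \|\hat\theta-\theta\|_2^2\big\}\le \frac{C\,k_*\log(8/\delta)}{n}.$$

The proof is in Appendix C. It shows that, at each *fixed* point of the cube, the error in the estimated energy has size $\sqrt{k_*/n}$ and has exponential moments. This holds in every mode and also at points where $f$ is exponentially small. Integrating against $f$ then controls the normalizing constant, without any isoperimetric inequality.

**Corollary 1.** On $\mathcal P(l,r)$, the conclusion of Theorem 2 holds with $k$ in place of $k_*$ whenever $n\ge Ck\log(8/\delta)$. The same conclusion holds in Example 2 whenever $n\ge C(k+d\log^2(2d))\log(8/\delta)$, where $d=\max_j|\mathcal A_j|$.

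*Proof.* On $\mathcal P(l,r)$ we have $\|\nabla H\|_2\le2r\sqrt p$. By (2), $\sum_j\rho_j^2\le10r^2p$. Hence

$$k_*\le l(10r^2p)^l,\qquad k_{\rm loc}\le l(10r^2p)^{l-1}.$$

Since $k\ge p^l/l!$, both $k_*$ and $k_{\rm loc}\log^2(2k_{\rm loc})$ are at most $Ck$. In Example 2, (2) gives $\rho_j\le1+lr$, so $k_*\le Ck$ and $k_{\rm loc}\le Cd$. ∎

The rate cannot be improved, even with unlimited computation.

**Proposition 1.** Fix $l\ge2$. There is $c_l>0$ such that the following holds for all large $p$ and all $n\ge k$. For every density estimator $\hat f$, some $f\in\mathcal P(l,1)$ satisfies

$$\mathbb P\big(\mathrm{TV}(f,\hat f)\ge c_l\sqrt{k/n}\big)\ge\tfrac12 .$$

The same lower bound holds for the Euclidean error of any estimator of $\theta$.

The proof is in Appendix D. Pinsker's inequality transfers the bound to both divergences.

### 4.3 Binary variables

Let $\mathcal I(w)$ be the class of laws proportional to $\exp(x^\top Jx/2+h^\top x)$ on $\{-1,1\}^p$, where $J$ is symmetric with zero diagonal, $\lambda_{\max}(J)-\lambda_{\min}(J)\le w$, and $\|h\|_\infty\le1$. For fixed $w<1$, this class is learnable in total variation in polynomial time (Anari et al., 2024). On the solid cube, Corollary 1 covers the same energies for every $w$.

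**Theorem 3.** Assume SXDH, as stated in Appendix E, and fix $w>1$. No algorithm running in time $\mathrm{poly}(p)$ does the following for every $f\in\mathcal I(w)$: given independent samples from $f$, it outputs with probability at least $9/10$ a circuit $\hat H$ such that the law proportional to $e^{\hat H}$ is within total variation distance $1/20$ of $f$.

The proof is in Appendix E. The obstruction is computational, since $O(p^2)$ samples suffice without a time limit (Devroye et al., 2020).

## 5 Conclusion and Remarks

**Conclusion.** For polynomial statistics on a box, a global norm constraint suffices for learning at the minimax rate in polynomial time. The bounded-energy and eigenvalue assumptions of Shah et al. (2023) can both be dropped, and the sample size falls from $k^2\log k$ to $k$.

**Continuous versus binary variables.** In a local field of size $m$, a continuous variable still fluctuates on the scale $1/m$. A binary variable flips with probability only about $e^{-2m}$. A spectral bound controls the sum of the squared local fields. This is what Corollary 1 needs, but it permits the frozen binary spins used in Theorem 3.

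**Limitations.** Theorem 2 is proved for monomial statistics on a box, and we have not optimized its dependence on $l$ and $r$. We leave unbounded supports open, as well as the optimal divergence rate when the set of monomials is sparse but unknown.

# Appendix

## A Curvature of the loss function

This appendix proves a weighted form of Theorem 1. Call $\tau\in(0,1]^p$ *admissible* if $\mathbb P(1-x_j^2<\tau_j)\le1/(2l)$ for every $j$. In Appendices A and B, $\tau$ is fixed and admissible. Define

$$\|g\|_\gamma^2=\mathbb E[\varphi^{2\gamma}g^2],\qquad N(\mathcal B)=\sum_{\beta\in\mathcal B}\tau^{-2\beta},$$

where $\gamma$ is a multi-index and $\varphi^{2\gamma}=\prod_j\varphi_j^{2\gamma_j}$.

We use three elementary facts. First, differentiation gives

$$0\le\varphi_j\le1,\qquad|\varphi_j'|\le2/\tau_j,\qquad|\varphi_j''|\le10/\tau_j^2. \tag{3}$$

Second, let $|\gamma|\le l$. With probability at least $1/2$, we have $\varphi_j\ge1/2$ for all $j$ in the support of $\gamma$. Therefore

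$$\|1\|_\gamma\ge2^{-l-1}. \tag{4}$$

Third, if all elements of $\mathcal B$ have degree at most $l$, then

$$\sum_j\tau_j^{-2}N(\mathcal B_j)\le l\,N(\mathcal B). \tag{5}$$

### A.1 A reverse Poincaré inequality

**Lemma 1.** Let $K=3l(60l+r)$. If $g$ is a polynomial and $|\gamma|+\deg g\le l$, then

$$\sum_j\tau_j^2\|\partial_jg\|_{\gamma+e_j}^2\le K\|g\|_\gamma^2.$$

*Proof.* Set $K_0=0$ and $K_m=(1+1/l)K_{m-1}+60l+r$. Then $K_m\le K$ for $m\le l$. We prove the bound with constant $K_m$ whenever $\deg g\le m$ and $|\gamma|+m\le l$, by induction on $m$. The case $m=0$ is trivial.

Let $d\mu=\varphi^{2\gamma}f\,dx=e^Udx$, and write $\mathcal S_\mu v=\operatorname{div}v+v\cdot\nabla U$. Define

$$v_j=\tau_j^2\varphi_j^2\,\partial_jg,\qquad q_1=\sum_j\tau_j^2\varphi_j^2(\partial_jg)^2,\qquad q_2=\sum_{i,j}\tau_i^2\tau_j^2\varphi_i^2\varphi_j^2(\partial_i\partial_jg)^2.$$

The quantity to be bounded is $Y=\int q_1\,d\mu$. The function $\mathcal S_\mu v$ is smooth on the closed cube, and $v_j$ vanishes to second order on the faces $x_j=\pm1$. Integration by parts gives

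$$Y=-\int g\,\mathcal S_\mu v\,d\mu. \tag{6}$$

The product rule gives the Bochner identity

$$\mathcal S_\mu\big(v\,\mathcal S_\mu v-(v\cdot\nabla)v\big)=(\mathcal S_\mu v)^2+v^\top\nabla^2U\,v-\sum_{i,j}\partial_iv_j\,\partial_jv_i .$$

The vector field on the left has zero normal component on the boundary, so the left side has $\mu$-integral zero.

We bound the last two terms. We have

$$\partial_iv_j=\tau_j^2\varphi_j^2\,\partial_i\partial_jg+\mathbf 1_{i=j}\,2\tau_j^2\varphi_j\varphi_j'\,\partial_jg.$$

Apply $(a+b)^2\le(1+1/l)a^2+(1+l)b^2$ to the terms with $i=j$, and use (3). This gives

$$\sum_{i,j}\partial_iv_j\,\partial_jv_i\le(1+1/l)q_2+32l\,q_1.$$

Next, (3) gives $-\varphi_j^4(\log\varphi_j)''=\varphi_j^2\varphi_j'^2-\varphi_j^3\varphi_j''\le14\varphi_j^2/\tau_j^2$. Since $\|v\|_2^2\le q_1$, Assumption 1 yields

$$-v^\top\nabla^2U\,v\le(r+28l)\,q_1 .$$

Finally, apply the induction hypothesis to each $\partial_jg$ with weight $\gamma+e_j$. It gives $\int q_2\,d\mu\le K_{m-1}Y$.

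Together these bounds give $\int(\mathcal S_\mu v)^2d\mu\le K_mY$. By (6) and Cauchy–Schwarz, $Y^2\le\|g\|_\gamma^2K_mY$. ∎

### A.2 Proof of Theorem 1

**Lemma 2.** There is $\Gamma=(2lr)^{O(l)}$ such that, if $g$ has exponents in $\mathcal B$ and $|\gamma|+\deg g\le l$, then

$$|g|_1^2\le\Gamma\,N(\mathcal B)\,\|g\|_\gamma^2 .$$

*Proof.* We may assume that $g\ne0$ and that $\mathcal B$ is exactly its set of exponents, so $N(\mathcal B)\ge1$. Set $c_0=2^{l+1}$ and $c_m=2\sqrt{lK}\,c_{m-1}+2^{l+1}$. We show by induction that $|g|_1\le c_mN(\mathcal B)^{1/2}\|g\|_\gamma$ whenever $\deg g\le m$ and $|\gamma|+m\le l$. For $m=0$ this is (4).

Let $g_0$ be the constant term of $g$. The induction hypothesis, followed by Cauchy–Schwarz with (5) and Lemma 1, gives

$$|g-g_0|_1\le\sum_j|\partial_jg|_1\le c_{m-1}\sum_jN(\mathcal B_j)^{1/2}\|\partial_jg\|_{\gamma+e_j}\le c_{m-1}\sqrt{lK\,N(\mathcal B)}\,\|g\|_\gamma .$$

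By (4), some $x\in\mathcal X$ has $|g(x)|\le2^{l+1}\|g\|_\gamma$. Hence $|g_0|\le2^{l+1}\|g\|_\gamma+|g-g_0|_1$. Adding the two bounds completes the induction. Take $\Gamma=c_l^2$. ∎

Since $1-x_j^2\ge1-|x_j|$, we have

$$\mathbb P(1-x_j^2\le t)\le2t\rho_j. \tag{7}$$

Thus $\tau_j=1/(4l\rho_j)$ is admissible. Lemma 2 with this choice and $\gamma=0$ proves Theorem 1.

## B Bounds on the gradient of the loss function

Write $\mathcal Sv=\operatorname{div}v+v\cdot\nabla H$ and $N_{\rm loc}=\max_iN(\mathcal A_i)$. Given vectors $z_i\in\mathbb R^{\mathcal A_i}$, put

$$g_i=\langle z_i,\Phi_i\rangle,\qquad v_i=\varphi_i^2g_i,\qquad\sigma^2(v)=\sum_i\tau_i^{-2}\|g_i\|_{e_i}^2 .$$

By Definition 1,

$$\sum_i\langle z_i,\nabla\mathcal L_{i,t}(\eta_i)\rangle=\hat{\mathbb E}_t[\mathcal Sv]. \tag{8}$$

The next lemma shows that the contributions of the nodes add in squares, however dependent the variables are.

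**Lemma 3.** There is $C_1=(2lr)^{O(l)}$ such that, if $C_1N_{\rm loc}\,\sigma^2(v)\le1$, then $\mathbb E\,e^{\mathcal Sv}\le e^{C_1\sigma^2(v)}$.

*Proof.* Let $\partial v$ be the Jacobian matrix of $v$, and let $W=\operatorname{diag}(\tau_j\varphi_j)$. In the open cube, $E=W^{-1}(\partial v)W$ has entries

$$E_{ij}=\tau_i^{-1}\varphi_i\,\tau_j\varphi_j\,\partial_jg_i+\mathbf 1_{i=j}\,2\varphi_i\varphi_i'g_i.$$

These extend continuously to $\mathcal X$. Put $Q=\|E\|_{\rm F}^2+r\|v\|_2^2/2$. By (3),

$$Q\le\sum_i\tau_i^{-2}\varphi_i^2\Big[2\sum_j\tau_j^2\varphi_j^2(\partial_jg_i)^2+(32+r)g_i^2\Big].$$

Lemma 1 with $\gamma=e_i$ gives

$$\mathbb EQ\le(2K+32+r)\,\sigma^2(v).$$

Since $\sum_j|\partial_jg_i|_1\le l|g_i|_1$, Lemma 2 gives the pointwise bound

$$Q\le(2l^2+32+r)\sum_i\tau_i^{-2}|g_i|_1^2\le(2l^2+32+r)\,\Gamma N_{\rm loc}\,\sigma^2(v).$$

Suppose that the last expression is at most $1/4$. Then $Q\le1/4$, $\|E\|_{\rm F}\le1/2$, and $|g_i|_1\le\tau_i/2$. It follows that $|v_i|\le(1-x_i^2)/2\le1-|x_i|$. Hence $x\mapsto x+v(x)$ maps $\mathcal X$ into itself.

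The principal minors of $I+\partial v$ equal those of $I+E$, and these are positive because $\|E\|\le1/2$. A differentiable map on a closed box is injective if all principal minors of its Jacobian are everywhere positive (Gale and Nikaidô, 1965). A change of variables therefore gives

$$1\ge\int_{\mathcal X} f(x+v)\det(I+\partial v)\,dx=\mathbb E\big[e^{H(x+v)-H(x)}\det(I+E)\big].$$

Assumption 1 gives $H(x+v)-H(x)\ge v\cdot\nabla H-r\|v\|_2^2/2$. Also, $|\operatorname{tr}E^m|\le\|E\|_{\rm F}^m$ for $m\ge2$, so the power series of the logarithm gives

$$\log\det(I+E)\ge\operatorname{tr}E-\|E\|_{\rm F}^2=\operatorname{div}v-\|E\|_{\rm F}^2.$$

Thus $\mathbb Ee^{\mathcal Sv-Q}\le1$. By Cauchy–Schwarz,

$$\mathbb Ee^{\mathcal Sv/2}\le(\mathbb Ee^Q)^{1/2}\le(1+2\mathbb EQ)^{1/2}\le e^{\mathbb EQ}.$$

Applying this to $2v$ proves the lemma. ∎

## C Proof of Theorem 2

**Step 1: the weights.** The empirical distribution function of $m$ samples has uniform error greater than $t$ with probability at most $2e^{-2mt^2}$ (Massart, 1990). Apply this to each $1-x_j^2$ with $t=1/(8l)$. With probability at least $1-\delta/4$,

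$$\frac1{8l}\le\mathbb P(1-x_j^2\le\tau_j)\le\frac3{8l}\qquad\text{for all }j.$$

Condition on such a batch $-1$. Then $\tau$ is admissible, and (7) gives $\tau_j\ge1/(16l\rho_j)$. Hence $N:=N(\mathcal A)\le Ck_*$ and $N_{\rm loc}\le Ck_{\rm loc}$.

If the constant in the theorem is large enough, its hypothesis now gives

$$n/L\ge C\,N,\qquad n/L\ge C\,N_{\rm loc}\log^2(n/L), \tag{9}$$

with $C$ as large as needed below. The batch sizes satisfy $n_t\ge n2^{t-T}/8$ and $n_t\ge n/(16T)$.

**Step 2: the Hessians.** Let $M_i=\mathbb E[\varphi_i^2\Phi_i\Phi_i^\top]$. Lemma 2 with $\gamma=e_i$ says that $\|z\|_1^2\le\Gamma N(\mathcal A_i)\|z\|_{M_i}^2$. By duality,

$$\|u\|_{M_i^{-1}}^2\le\Gamma N(\mathcal A_i)\qquad\text{whenever }\|u\|_\infty\le1. \tag{10}$$

In particular, this applies to $u=\varphi_i(x)\Phi_i(x)$ for every $x\in\mathcal X$.

We use the matrix Chernoff bound (Tropp, 2012). Consider $m$ i.i.d. positive semidefinite $d\times d$ matrices with mean $I$ and norm at most $R$. Their average is within $1/10$ of $I$ in operator norm, except with probability $2de^{-m/(300R)}$.

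Let $\mathcal G$ be the event that

$$0.9\,M_i\preceq M_{i,t}\preceq1.1\,M_i\qquad\text{for all }i\text{ and all }0\le t\le T. \tag{11}$$

By (10), it fails with probability at most $2lk(T+1)\exp(-n/(4800\,T\,\Gamma N_{\rm loc}))$. This is at most $\delta/4$, by (9) and $k\le N$.

Let $R_{i,t}=I-M_{i,0}^{-1}M_{i,t}$. On $\mathcal G$, this matrix has norm at most $2/9<1/4$ with respect to $\|\cdot\|_{M_i}$. The same bound holds for its transpose with respect to $\|\cdot\|_{M_i^{-1}}$.

**Step 3: linear functionals of the error.** The errors $\Delta_i^{(t)}=\eta_i^{(t)}-\eta_i$ satisfy

$$\Delta_i^{(t)}=R_{i,t}\Delta_i^{(t-1)}-M_{i,0}^{-1}\nabla\mathcal L_{i,t}(\eta_i).$$

Fix $u\in[-1,1]^{\mathcal A}$, and define $u_i\in[-1,1]^{\mathcal A_i}$ by $u_{i,\alpha-e_i}=u_\alpha/|\alpha|$. Unrolling the recursion and using (8) gives

$$\langle u,\hat\theta-\theta\rangle=\sum_i\langle u_i,\Delta_i^{(T)}\rangle=-b-\sum_{t=1}^T\hat{\mathbb E}_t[\mathcal Sv_t]. \tag{12}$$

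Here $b=\sum_i\langle u_i,R_{i,T}\cdots R_{i,1}\eta_i\rangle$, and $v_t$ is the vector field of Appendix B with

$$z_i=M_{i,0}^{-1}R_{i,t+1}^\top\cdots R_{i,T}^\top\,u_i .$$

Redefine $v_t$ to be zero if (11) fails for batch $0$ or for a batch later than $t$. Then (12) still holds on $\mathcal G$, and $v_t$ is independent of batch $t$. By (10) and (5), we always have

$$\sigma^2(v_t)\le2\cdot16^{t-T}\,\Gamma\sum_i\tau_i^{-2}N(\mathcal A_i)\le C\,16^{t-T}N. \tag{13}$$

To bound $b$, integrate by parts and use (3) and Assumption 1:

$$\|\eta_i\|_{M_i}^2=\mathbb E[\varphi_i^2(\partial_iH)^2]=-\mathbb E[2\varphi_i\varphi_i'\partial_iH+\varphi_i^2\partial_i^2H]\le\frac4{\tau_i}\|\eta_i\|_{M_i}+r.$$

Hence $\|\eta_i\|_{M_i}\le(4+\sqrt r)/\tau_i$. Each number $\tau_i^{-2}N(\mathcal A_i)$ is at least one, so on $\mathcal G$,

$$|b|\le C\,4^{-T}\sum_i\tau_i^{-1}N(\mathcal A_i)^{1/2}\le C\,4^{-T}N\le CNL/n. \tag{14}$$

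**Step 4: exponential moments.** Put $\lambda=\sqrt{nL/N}$ and $\omega_t=2^{t-T-1}$, so that $\sum_t\omega_t\le1$. By (13) and $n_t\ge n2^{t-T}/8$,

$$\sigma^2\Big(\frac{\pm\lambda v_t}{\omega_tn_t}\Big)\le\frac{C\lambda^2N}{n^2}=\frac{CL}n .$$

By (9), Lemma 3 applies to these fields. Condition on the other batches and multiply over the $n_t\le n$ independent samples of batch $t$. This gives

$$\mathbb E\exp\big(\pm\lambda\,\hat{\mathbb E}_t[\mathcal Sv_t]/\omega_t\big)\le e^{CL}.$$

By convexity of the exponential, with weights $\omega_t$, the same bound holds for $\mathbb E\exp(\pm\lambda\sum_t\hat{\mathbb E}_t[\mathcal Sv_t])$. Also, $\lambda|b|\le CL$ on $\mathcal G$, by (14) and (9). Therefore there is $C_2=(2lr)^{O(l)}$ such that

$$\mathbb E\big[\mathbf 1_{\mathcal G}\,e^{\lambda|\langle u,\hat\theta-\theta\rangle|}\big]\le e^{C_2L}\qquad\text{for every }u\in[-1,1]^{\mathcal A}. \tag{15}$$

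**Step 5: integration over $u$.** Let $\pi$ be a probability measure on $[-1,1]^{\mathcal A}$ that does not depend on the data. Apply Fubini's theorem and Markov's inequality to (15). Except with probability $e^{-L}=\delta/8$,

$$\mathbf 1_{\mathcal G}\int e^{\lambda|\langle u,\hat\theta-\theta\rangle|}d\pi(u)\le e^{(C_2+1)L}.$$

Let $s=2(C_2+1)\sqrt{NL/n}$. By (9), $s\le1/2$. When $\mathcal G$ and the last bound hold, Jensen's inequality gives

$$\int e^{|\langle u,\hat\theta-\theta\rangle|/s}\,d\pi(u)\le e^{1/2}<2. \tag{16}$$

We use (16) for two measures. The total failure probability is then less than $\delta$.

First let $\pi$ be uniform on $\{-1,1\}^{\mathcal A}$. The second moment of $\langle u,\hat\theta-\theta\rangle$ is $\|\hat\theta-\theta\|_2^2$, so $\|\hat\theta-\theta\|_2^2\le2s^2$.

Next let $\pi$ be the law of $(x^\alpha)_{\alpha\in\mathcal A}$ for $x\sim f$, and put $g(x)=\sum_\alpha(\hat\theta_\alpha-\theta_\alpha)x^\alpha$. Then (16) says that $\sum_{m\ge1}\mathbb E_f|g|^m/(m!\,s^m)\le1$. Let $\Lambda(t)=\log\mathbb E_fe^{tg}$. Jensen's inequality and the series for $e^{tg}$ give

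$$t\,\mathbb E_fg\le\Lambda(t)\le t\,\mathbb E_fg+t^2s^2\qquad(0\le t\le2).$$

Since $f_{\hat\theta}/f=e^{g-\Lambda(1)}$, we obtain

$$D(f\|f_{\hat\theta})=\Lambda(1)-\mathbb E_fg\le s^2$$

and

$$D(f_{\hat\theta}\|f)\le\log\mathbb E_f\big[(f_{\hat\theta}/f)^2\big]=\Lambda(2)-2\Lambda(1)\le4s^2.$$

Finally, $s^2\le Ck_*L/n$. ∎

## D Proof of Proposition 1

Implied constants in this appendix depend only on $l$. Let $m=\binom pl=\Theta(k)$ and $\epsilon=c\sqrt{m/n}$, where $c>0$ is small. Let $\mathcal U$ be the uniform law on $\mathcal X$. For $\sigma\in\{-1,1\}^m$, define

$$H_\sigma(x)=\frac{\epsilon}{\sqrt m}\sum_{|S|=l}\sigma_S\prod_{j\in S}x_j.$$

Then $\nabla H_\sigma(0)=0$ and $\mathbb E_{\mathcal U}H_\sigma=0$.

Choose $\sigma$ uniformly at random. For fixed $x\in\mathcal X$ and a unit vector $v$, the quantity $v^\top\nabla^2H_\sigma(x)v$ is a Rademacher sum of variance at most

$$\frac{\epsilon^2l^2}{m}\binom{p-2}{l-2}\le\frac{\epsilon^2l^4}{p^2}.$$

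The Hessian is affine in each coordinate, so its norm is largest at a vertex of the cube. Apply Hoeffding's inequality and a union bound over the $2^p$ vertices and a $1/4$-net of the sphere of size $9^p$. For large $p$, this gives $\sup_{\mathcal X}\|\nabla^2H_\sigma\|\le1$ with probability at least $3/4$.

Also, $\mathbb E_\sigma\mathbb E_{\mathcal U}e^{|H_\sigma|/\epsilon}\le2e^{1/2}<4$. Hence at least half of the sign vectors satisfy both the Hessian bound and $\mathbb E_{\mathcal U}e^{|H_\sigma|/\epsilon}\le16$. A Hamming ball of radius $m/4$ contains at most $2^me^{-m/8}$ points. We can therefore select $e^{m/8}/2$ such vectors at pairwise distance at least $m/4$.

For the selected vectors, the exponential moment bound gives

$$\frac{df_\sigma}{d\mathcal U}=1+H_\sigma+O(\epsilon^2)\quad\text{in }L^2(\mathcal U).$$

In particular, $D(f_\sigma\|\mathcal U)=O(\epsilon^2)$.

For two selected vectors, $H_\sigma-H_{\sigma'}$ has $L^2(\mathcal U)$ norm at least $3^{-l/2}\epsilon$ and $L^4(\mathcal U)$ norm $O(\epsilon)$. By Hölder's inequality, its $L^1(\mathcal U)$ norm is $\Omega(\epsilon)$. Thus $\mathrm{TV}(f_\sigma,f_{\sigma'})=\Omega(\epsilon)$ if $c$ is small. The two parameter vectors are at distance at least $\epsilon$.

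The mutual information between a uniformly chosen selected vector and $n$ samples is $O(n\epsilon^2)=O(c^2m)$. For small $c$ and large $p$, Fano's inequality proves both claims. ∎

## E Proof of Theorem 3

The notation of this appendix is independent of that of the earlier ones.

**The SXDH assumption.** An efficient randomized algorithm, on input $1^\kappa$, produces a $\kappa$-bit prime $q$, groups $G_1,G_2,G_T$ of order $q$ with generators, and a nondegenerate bilinear map $G_1\times G_2\to G_T$. Elements have unique encodings. Membership, the group operations and the bilinear map are computable in deterministic polynomial time.

Write $[a]_i$ for the $a$th power of the generator of $G_i$. The symmetric external Diffie–Hellman (SXDH) assumption states that, for $i=1,2$ and uniform $a,b,c\in\mathbb F_q$, no polynomial-time algorithm distinguishes $([a]_i,[b]_i,[ab]_i)$ from $([a]_i,[b]_i,[c]_i)$ with non-negligible advantage.

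**Step 1: a set whose samples hide its size.** Choose $a,b,s_1,s_2\in\mathbb F_q$ uniformly, and let

$$A=\begin{pmatrix}1&a&-s_1-as_2\\ b&c&-bs_1-cs_2\end{pmatrix},\qquad V=\{[\xi]_1:\xi\in\mathbb F_q^3,\ A\xi=0\}.$$

Publish $[A]_2$. Membership in $V$ can then be tested with the bilinear map. There are two cases.

- In case I, $c$ is uniform. Except with probability $1/q$, the kernel is spanned by $(s_1,s_2,1)$, and $|V|=q$.
- In case II, $c=ab$. Then $A$ has rank one, and $|V|=q^2$.

The cases are indistinguishable given $[A]_2$ and polynomially many uniform elements of $V$. To see this, start from case I, where the samples are $[t(s_1,s_2,1)]_1$ for independent uniform $t$. By the assumption in $G_2$, we may replace $c$ by $ab$ while keeping these samples.

The matrix $A$ is now independent of $s_2$. Given $A$, the first coordinate of each sample is computable from the other two, $([ts_2]_1,[t]_1)$. By the assumption in $G_1$ and a hybrid argument over the samples, these pairs may be replaced by independent uniform pairs. The result is case II.

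**Step 2: a quadratic penalty.** Take a circuit of AND and NOT gates that accepts $(z,\zeta)$ exactly when either $z=+1$ and $\zeta\in V$, or $z=-1$ and $\zeta$ is the zero string. In $0/1$ variables, assign the following penalties:

- $3o+ij-2io-2jo$ to an AND gate with inputs $i,j$ and output $o$;
- $(i+o-1)^2$ to a NOT gate with input $i$ and output $o$;
- $1-o$ to the output wire $o$ of the circuit.

Rewrite their sum as a multilinear polynomial in signs $\sigma$. Add $\kappa$ further signs $y_j$, each with penalty $(1-y_j\sigma_z)/2$.

The total $G(\sigma,y)$ is a quadratic polynomial in $m=\mathrm{poly}(\kappa)$ variables, with $m\ge\kappa$ and $|G|_1=O(m)$. Its zeros among sign vectors correspond bijectively to the accepted inputs. At every other sign vector, $G\ge1$.

**Step 3: the Ising model.** Fix $\beta\in(1,w)$, and let $u_*>0$ solve $u_*=\tanh(\beta u_*)$. Represent each $\sigma_a$ by a block of $N=m^{20}$ spins with average $u_a$. Keep each $y_j$ as a single spin. Define

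$$H_0=\frac{\beta N}2\sum_au_a^2-m^2G(u/u_*,y),\qquad H=H_0-\frac{\log|V|}{2\kappa}\sum_jy_j .$$

Let $f\propto e^H$. The function $H_0$ is computable from public data, and the number of spins is polynomial in $\kappa$.

The block terms give an interaction matrix of spectral width $\beta$. The penalty perturbs it by $O(m^3/\sqrt N)$ in operator norm. The fields are $O(m^3/N)$ on block spins and at most $\log2$ on the $y_j$. Hence $f\in\mathcal I(w)$ for large $\kappa$.

**Step 4: sampling without knowing $|V|$.** Consider one block under the law proportional to $e^{\beta Nu^2/2}$. The function $\beta u^2/2+\mathrm{Ent}((1+u)/2)$, with $\mathrm{Ent}$ the binary entropy, has exactly two maximizers $\pm u_*$, both nondegenerate. By Stirling's formula, $u$ lies in one of the two windows $|u\mp u_*|\le N^{-1/4}$, except with probability $e^{-\Omega(\sqrt N)}$. The two windows have equal mass.

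Suppose that all blocks lie in windows, and put $\sigma_a=\operatorname{sign}u_a$. Then

$$m^2\,|G(u/u_*,y)-G(\sigma,y)|=O(m^{-2}).$$

Call such a configuration *regular* if also $G(\sigma,y)=0$. Relative to independent blocks and uniform $y$, the unnormalized weights under $f$ are as follows.

- Regular configurations have total weight at least $e^{-O(m)}$.
- Other configurations with all blocks in windows have total weight at most $e^{-m^2+O(m)}$.
- The remaining configurations have total weight at most $e^{O(m^3)-\Omega(m^{10})}$.

Thus a sample from $f$ is regular except with probability $e^{-\Omega(m^2)}$.

On regular configurations, the fields on $y$ give weight $|V|^{-1/2}$ to each of the $|V|$ inputs with $z=+1$. They give weight $|V|^{1/2}$ to the single input with $z=-1$. The two totals are equal, so the following procedure samples $f$ conditioned on regularity.

1. Choose $z$ uniformly. If $z=+1$, take a fresh uniform $\zeta\in V$. Otherwise take the zero string.
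2. Compute $(\sigma,y)$, and draw each block from its one-block law conditioned on the corresponding window.
3. Accept with probability $\exp(-1-m^2G(u/u_*,y))=e^{-1+o(1)}$. Otherwise restart.

Rounding numbers and capping the number of restarts at $\kappa$ cause exponentially small errors. The procedure runs in polynomial time and does not use $|V|$. Each value of $z$ has probability $1/2+o(1)$.

**Step 5: a learner reveals $|V|$.** Suppose that a learner as in Theorem 3 exists, and run it on these samples. Assume that it succeeds, and let $\hat f\propto e^{\hat H}$. Then

$$f\big(|\log(\hat f/f)|>1\big)\le\Big(\frac1{1-e^{-1}}+\frac1{e-1}\Big)\mathrm{TV}(f,\hat f)<0.11.$$

Draw fresh regular samples $x^+$ and $x^-$ with $z=+1$ and $z=-1$. For large $\kappa$, both avoid this event with probability at least $3/4$. By construction,

$$H(x^+)-H(x^-)=H_0(x^+)-H_0(x^-)-\log|V|.$$

Hence the computable number

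$$H_0(x^+)-H_0(x^-)-\hat H(x^+)+\hat H(x^-)$$

is within $2$ of $\log|V|$. Comparing it with $\tfrac32\log q$ identifies the case with probability at least $\tfrac9{10}\cdot\tfrac34-o(1)>\tfrac23$. This contradicts Step 1. ∎
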